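# Arithmetic Limits on Recurrent Neural Network Realization of Time-Varying Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter, Gül, and Bölcskei showed that ReLU recurrent neural networks (RNNs) exactly realize time-varying linear systems built from time-frequency shifts. We determine how many neurons this takes. The answer is governed by Euler's totient function $\varphi$. A frequency shift with reduced denominator $F$ needs $\varphi(F)+O(\log F)$ neurons. Combined with a unit delay it needs $(1+o(1))\sqrt{\varphi(F)}$, and with a fixed delay $\tau$ it needs $\Theta(\varphi(F)^{1/(\tau+1)})$. The lower bounds hold for arbitrary weights and persist under sufficiently small approximation errors. For superpositions of $D$ time shifts and $F$ frequency shifts, we reduce the neuron count from order $DF$ to the optimal order $D+F$, and to the optimal order $D+\sqrt{DF}$ for strictly causal systems.

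## 1 Introduction

A recurrent neural network (RNN) applies the same weights in every time step, yet it can act as a time-varying system. Hutter, Gül, and Bölcskei [1] proved this by decomposing linear systems into time-frequency shifts. Their ReLU network for a frequency shift by $f/F$ has $2F$ neurons, and their network for a superposition of $D$ time shifts and $F$ frequency shifts has $DF+2D+F$ neurons. They leave the minimality of such realizations open. We ask how small the networks can be made, and whether systems outside this discrete model can be realized at all.

Our first main result concerns the building blocks. Let $f$ and $F$ be coprime, and let $n(\tau,f/F)$ be the least number of neurons of an RNN with output $e^{2\pi i ft/F}x[t-\tau]$. We prove that

$$
\max\{\tau+1,\ \varphi(F)^{1/(\tau+1)}\}\ \le\ n(\tau,f/F)\ \le\ O\big((\tau+1)\,\varphi(F)^{1/(\tau+1)}\big),
$$

and that the lower bound is asymptotically exact for the first two delays:

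$$
n(0,f/F)=\varphi(F)+O(\log F),\qquad n(1,f/F)\sim\sqrt{\varphi(F)}.
$$

The cost of a frequency shift thus depends on the prime factors of $F$, and a delay makes it cheaper. Once $\tau\ge\log_2F$, the time-frequency shift costs only a constant factor more than the time shift alone. A quantitative version of the lower bound shows that these asymptotics also hold at finite accuracy.

Our second main result concerns general systems. The worst-case neuron count in the model of [1] is of order $D+F$, and of order $D+\sqrt{DF}$ when there is no instantaneous term. In contrast, the bound $O(DF)$ of [1] on the number of nonzero weights cannot be improved. Nor can the model be enlarged: a realizable system with finite delay spread whose spreading function is a finite measure agrees with a system in the discrete model after finitely many steps.

As in [1], we study what networks can represent in exact arithmetic. We do not address training or rounding errors.

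The continuations [2, 3] of [1] treat description length for time-invariant systems. Realization theory has been developed for continuous-time RNNs [4] and for switched linear systems [5], but we know of no earlier lower bound for the networks considered here. The closest argument is due to Krishnan and Mossel [6]. They bound the dimension over $\mathbb Q$ of the values that a feedforward ReLU network of width $w$ and depth $d$ takes on binary inputs by $O(w^d)$. For an unrolled RNN, that bound grows exponentially with the time horizon. We apply the same invariant to slopes, which involve only $\tau+1$ time steps. Most of our work goes into showing that the resulting bound is attained.

Our constructions borrow the Cantor-set encoding of Siegelmann and Sontag [7], a standard basis of the cyclotomic field [8], and de Bruijn sequences [9]. Forming a sinusoid from weighted switches is the principle of harmonic-rejection mixers [10], and rotating in stages is the principle of CORDIC [11]. The description of realizable systems rests on a theorem of Helson [12].

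**Outline of the paper.** The rest of this section fixes the model. Section 2 proves the lower bounds. Sections 3 and 4 give matching constructions for frequency shifts and time-frequency shifts. Section 5 treats general systems. Appendices A and B contain auxiliary facts from number theory and harmonic analysis.

**Notation.** We write $\rho(v)=\max\{v,0\}$, applied entrywise, and $\mathbb 1_{\{\cdot\}}$ for an indicator. Throughout, $F\ge2$ and $\zeta=e^{2\pi if/F}$ with $\gcd(f,F)=1$. The minimal polynomial of $\zeta$ over $\mathbb Q$ has degree $\varphi(F)$. Constants in $O(\cdot)$ are absolute. The symbols $\sim$ and $o(\cdot)$ refer to $F\to\infty$, uniformly in $f$.

### 1.1 Recurrent Neural Networks

**Definition 1.1** (RNN, [1, Definition 1.1]). An RNN with $n$ *neurons* and hidden state $h[t]\in\mathbb R^m$ maps a real input $x$ to the output $y$ given by

$$
g[t]=\rho\Big(A_1\begin{pmatrix}x[t]\\ h[t-1]\end{pmatrix}+b_1\Big)\in\mathbb R^n,\qquad
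\begin{pmatrix}y[t]\\ h[t]\end{pmatrix}=A_2\,g[t]+b_2,\qquad t\ge0,
$$

with $h[-1]=0$. As in [1, Section 2], the weights that produce $y[t]$ may be complex. All other weights are real.

We place no restriction on $m$ or on the size of the weights. Eliminating $h$ gives

$$
g[t]=\rho\big(Wg[t-1]+u\,x[t]+b\big),\qquad y[t]=c^Tg[t]+c_0, \tag{1}
$$

with $W,u,b$ real, except that $g[0]=\rho(ux[0]+b_1)$. Conversely, recursion (1) started from any $g[-1]\in\mathbb R^n$ is an RNN with $n$ neurons: take $h[t]=g[t]-g[-1]$. We describe all constructions in the form (1).

### 1.2 Linear Systems and Time-Frequency Shifts

Inputs vanish for $t<0$. A causal linear system with kernel $k$ acts by

$$
(\mathcal Lx)[t]=\sum_{\tau\ge0}k[t,\tau]\,x[t-\tau].
$$

The systems realized in [1, Lemma 2.3] are

$$
(\mathcal Lx)[t]=\sum_{\tau=0}^{D-1}\sum_{\ell=0}^{F-1}S(\tau,\ell)\,x[t-\tau]\,e^{2\pi i\ell t/F}, \tag{2}
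$$

where $S\in\mathbb C^{D\times F}$ is the spreading function. By Fourier inversion, these are exactly the systems whose kernel is $F$-periodic in $t$ and vanishes for $\tau\ge D$.

**Definition 1.2** (Realization). An RNN *$\epsilon$-approximates* $\mathcal L$ if $|y[t]-(\mathcal Lx)[t]|\le\epsilon$ for all $t\ge0$ and all inputs with $\|x\|_\infty\le1$. It *realizes* $\mathcal L$ if this holds with $\epsilon=0$. We denote by $n(\tau,f/F)$ the least number of neurons of an RNN realizing $x\mapsto\zeta^t x[t-\tau]$.

**Remark 1.1.** The weights in [1] also depend on a bound for $\|x\|_\infty$, and this is unavoidable. Suppose that one RNN equals $\mathcal L$ on all bounded inputs. Since $\mathcal Lx=\lambda^{-1}\mathcal L(\lambda x)$, the same is true after dividing its biases by any $\lambda>0$. Letting $\lambda\to\infty$ gives a network without biases, which commutes with time shifts. Hence $\mathcal L$ is time-invariant.

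## 2 Lower Bounds on the Number of Neurons

An input sample can reach the output $\tau$ steps later along $n^{\tau+1}$ paths. The weight of each path is fixed, and the network can only switch paths on and off.

**Lemma 2.1** (Kernels are subset sums). *Let an RNN with $n$ neurons $\epsilon$-approximate the system with kernel $k$. Fix $\tau\ge0$ and put $r=n^{\tau+1}$. Let $w\in\mathbb C^r$ list the path weights*

$$
c_{j_\tau}W_{j_\tau j_{\tau-1}}\cdots W_{j_1j_0}u_{j_0},\qquad j_0,\dots,j_\tau\in\{1,\dots,n\}.
$$

*For every $t\ge\tau$ there is a vector $\sigma_t\in\{0,1\}^r$ with*

$$
|k[t,\tau]-w^T\sigma_t|\le(n+1)^{\tau+1}\epsilon .
$$

*Proof.* Take the input that equals $\xi\in[-1,1]$ at time $t-\tau$ and vanishes elsewhere. The $n$ arguments of $\rho$ at time $t-\tau$ are affine in $\xi$. So $[-1,1]$ splits into at most $n+1$ intervals on which none of them changes sign. On each interval, the arguments at the next time step are again affine.

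Repeating this up to time $t$, we find an interval of length at least $2(n+1)^{-(\tau+1)}$ on which no argument changes sign. There $y[t]$ is affine in $\xi$, with slope

$$
c^T\Sigma_\tau W\Sigma_{\tau-1}\cdots W\Sigma_0u
$$

for diagonal $0/1$ matrices $\Sigma_0,\dots,\Sigma_\tau$. Expanding the product writes this slope as $w^T\sigma_t$. The affine function $y[t]-k[t,\tau]\xi$ has modulus at most $\epsilon$ on the interval, so its slope has modulus at most $(n+1)^{\tau+1}\epsilon$. ∎

**Theorem 2.1** (Totient bound). *Let an RNN with $n$ neurons realize the system with kernel $k$, and let $\tau\ge0$.*

1. *The set $\{k[t,\tau]:t\ge\tau\}$ is finite, and its span over $\mathbb Q$ has dimension at most $n^{\tau+1}$.*
2. *If $k[t,\tau]\ne0$ for all $t$, and $k[\cdot,\tau']=0$ for all $\tau'>\tau$, then $n\ge\tau+1$.*

*In particular, $n(\tau,f/F)\ge\max\{\tau+1,\ \varphi(F)^{1/(\tau+1)}\}$.*

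*Proof.* Part 1 is Lemma 2.1 with $\epsilon=0$.

For part 2, consider inputs supported on $\{0,\dots,\tau\}$. The outputs $y[\tau],\dots,y[2\tau]$ are functions of $g[\tau]$. They also arise from $x[0],\dots,x[\tau]$ through a triangular matrix with nonzero diagonal. So $x\mapsto g[\tau]$ is injective on $[-1,1]^{\tau+1}$. This map is affine on some nonempty open set, whence $n\ge\tau+1$.

The last statement follows because the powers of $\zeta$ span a space of dimension $\varphi(F)$ over $\mathbb Q$. ∎

Dimension over $\mathbb Q$ is not stable under perturbation. The bound nevertheless survives small errors, because the vectors $\sigma_t$ have small integer entries.

**Theorem 2.2** (Totient bound at finite accuracy). *Let an RNN with $n\ge2$ neurons $\epsilon$-approximate $x\mapsto\zeta^tx[t-\tau]$, and put $r=n^{\tau+1}$. For every integer $N$ with $r<N\le\varphi(F)$,*

$$
\epsilon\ \ge\ N^{-4rN/(N-r)}.
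$$

*Proof.* Put $\delta=r^2\epsilon$ and $H=N^{N/(N-r)}$. Since $n+1\le n^2$, Lemma 2.1 gives $|\zeta^t-w^T\sigma_t|\le\delta$. Choose the vectors $\sigma_t$ for one period and extend them $F$-periodically to all $t\in\mathbb Z$.

We first find a small integer relation, by the pigeonhole argument of Siegel's lemma. Let $M=\lfloor N^{r/(N-r)}\rfloor$. There are $(M+1)^N$ combinations of $\sigma_0,\dots,\sigma_{N-1}$ with coefficients in $\{0,\dots,M\}$. They take at most $(NM+1)^r<(M+1)^N$ values. Hence there is a nonzero integer polynomial $P(z)=\sum_{j<N}P_jz^j$ with

$$
\sum_jP_j\sigma_j=0,\qquad \sum_j|P_j|\le NM\le H.
$$

Its degree is less than $\varphi(F)$, so $P(\zeta)\ne0$.

Define $a_t=\sum_jP_j\sigma_{t+j}\in\mathbb Z^r$. Then $\|a_t\|_\infty\le H$ and $|w^Ta_t-\zeta^tP(\zeta)|\le H\delta$. As $a_0=0$, we get $|P(\zeta)|\le H\delta$, and therefore

$$
|w^Ta_t|\le2H\delta\qquad\text{for all }t. \tag{3}
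$$

Next, let $\hat\sigma=F^{-1}\sum_{t=0}^{F-1}\zeta^{-t}\sigma_t$. This vector satisfies

$$
\|\hat\sigma\|_\infty\le1,\qquad |w^T\hat\sigma-1|\le\delta,\qquad P(\zeta)\,\hat\sigma=\frac1F\sum_{t=0}^{F-1}\zeta^{-t}a_t .
$$

So $\hat\sigma$ is a complex linear combination of $s\le r$ linearly independent vectors among the $a_t$. The matrix formed by these vectors has a nonsingular $s\times s$ integer submatrix. By Cramer's rule, each coefficient of the combination has modulus at most $s!\,H^{s-1}$. With (3) and $r\cdot r!\le r^r$, this gives $|w^T\hat\sigma|\le2r^rH^r\delta$. The same bound is trivial if $s=0$. Since $H\ge N>r\ge2$, we conclude that

$$
1\le3r^rH^r\delta\le H^{2r+3}\epsilon\le H^{4r}\epsilon .\qquad∎
$$

Taking $N=\varphi(F)$ shows that $n^{\tau+1}\ge(1-o(1))\varphi(F)$ whenever $\log(1/\epsilon)$ grows faster than $\varphi(F)\log\varphi(F)$. The proof uses only impulses as inputs, so it also applies to the $\ell^2$ output error over the unit ball of $\ell^2$.

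## 3 Optimal Realization of Frequency Shifts

To match Theorem 2.1, we must spend just one neuron on each element of a basis of $\mathbb Q(\zeta)$. The expansion of $\zeta^t$ in the basis involves negative coefficients, whereas a neuron is only on or off. We resolve this in three lemmas.

In a network of the form (1), call a signal *available* if it is a fixed affine function of $x[t]$ and $g[t-1]$. Call it *computed* if it is a fixed linear function of $g[t]$. A real available signal can serve as the argument of a new neuron. A computed signal can serve as the output, and it is available one step later. Neurons start at zero unless other initial values are specified. A *prescribed* sequence is one that does not depend on the input.

**Lemma 3.1** (Control signals and gates).

1. *The sequence $\zeta^t$, and any prescribed binary sequence, can be made available with $O(1)$ neurons.*
2. *Let $v$ be available, let $\Lambda>0$, and let $\alpha[t]$ be a prescribed sequence of Gaussian integers with $|\alpha[t]|\le A$, where $A\ge1$. Then $O(\log(2A))$ further neurons compute a signal that equals $\alpha[t]v[t]$ whenever $|v[t]|\le\Lambda$.*

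*Proof.* Two neurons can hold the nonnegative numbers $1+\operatorname{Re}\zeta^t$ and $1+\operatorname{Im}\zeta^t$ at time $t-1$, since these obey an affine recursion.

For a binary sequence $e$, follow [7] and set $q[t]=\sum_{j\ge0}2e[t+j]3^{-j-1}$. This number lies in $[0,1/3]$ if $e[t]=0$ and in $[2/3,1]$ if $e[t]=1$. Thus

$$
e[t]=\rho(3q[t]-1)-\rho(3q[t]-2),\qquad q[t+1]=3q[t]-2e[t].
$$

Three neurons can therefore hold $q[t]$, $\rho(3q[t]-1)$, and $\rho(3q[t]-2)$ at time $t-1$, for every $t\ge0$. This proves part 1.

For part 2, expand the positive and negative parts of $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ in binary, and split $v$ into real and imaginary parts. For a bit $e$ and a real $v$ with $|v|\le\Lambda$, use

$$
ev=\rho\big(v-\Lambda(1-e)\big)-\rho\big(-v-\Lambda(1-e)\big).\qquad∎
$$

For periodic $e$, the initial value $q[0]$ is rational. The realizations of (2) below therefore do not hide infinitely many bits in their control neurons.

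Now let $J$ be a finite set whose elements carry distinct labels in $\{0,1\}^d$. A *slice* of $J$ is a subset defined by fixing some of the bits of the label. Singletons are slices.

**Lemma 3.2** (Signed selection with one neuron per term). *Let $v_j$, $j\in J$, be real available signals, let $c_j\in\mathbb C$, and let $0<C\le\Lambda$. Suppose that a prescribed schedule declares each time $t$ either idle, or active with a slice $I[t]$ and a sign $\eta[t]\in\{\pm1\}$.*

*There are $|J|$ main neurons and $O(d+1)$ auxiliary neurons with the following properties.*

1. *At an idle time with all $|v_j[t]|\le\Lambda$, the main neurons and the computed signal vanish.*
2. *At an active time with all $|v_j[t]|\le C$, the computed signal is*
$$
\sum_{j\in I[t]}c_j\big(\eta[t]v_j[t]+C\big).
$$
*The main neurons then have values at most $2C(d+1)$. If $\eta[t]=1$, main neuron $j$ has the value $\mathbb 1_{\{j\in I[t]\}}(v_j[t]+C)$.*

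*Proof.* At an active time, let $m_j$ count the fixed bits in which the label of $j$ disagrees with the slice. So $m_j=0$ for $j\in I$, and $1\le m_j\le d$ otherwise. Give main neuron $j$ the argument

$$
p_j=\begin{cases}v_j+\eta\,C(1-2m_j)&\text{at active times},\\ v_j-\Lambda&\text{at idle times}.\end{cases}
$$

All the differences $p_j-v_j$ are affine functions of $4d+2$ prescribed binary sequences. Two of these indicate activity with a given sign. The other $4d$ indicate activity with a given sign and with a given bit fixed to a given value. By Lemma 3.1, $O(d+1)$ neurons make all $p_j$ available.

At an idle time, $\rho(p_j)=0$. At an active time, $|p_j|\le2C(d+1)$ and

$$
\rho(\eta p_j)=\rho(\eta v_j+C-2Cm_j)=\mathbb 1_{\{j\in I\}}(\eta v_j+C).
$$

Since $\rho(-p)=\rho(p)-p$, the required signal is

$$
\sum_jc_j\rho(p_j)-\mathbb 1_{\{\text{active and }\eta=-1\}}\sum_jc_jp_j .
$$

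The last sum is a single available signal, which is bounded under either hypothesis. By Lemma 3.1, its gated version costs $O(1)$ neurons. ∎

One sign must serve all selected terms. The following basis meets this requirement.

**Lemma 3.3** (Roots of unity are signed sums of slices). *For every integer $E\ge1$ there is a set $\mathcal B_E$ of $\varphi(E)$ roots of unity, with distinct labels of length at most $2\log_2E$, such that every $E$-th root of unity equals $\pm\sum_{\beta\in I}\beta$ for some slice $I$ of $\mathcal B_E$.*

*Proof.* Let $E_0$ be the product of the primes dividing $E$. Every $E$-th root of unity has a unique representation

$$
e^{2\pi ia/E}\prod_{p\mid E}e^{2\pi ia_p/p},\qquad 0\le a<E/E_0,\quad 0\le a_p<p .
$$

Let $\mathcal B_E$ consist of those with all $a_p\neq0$. There are $(E/E_0)\prod_{p\mid E}(p-1)=\varphi(E)$ of them. Label them by the binary expansions of $a$ and the $a_p$. The length bound follows from $\lceil\log_2 q\rceil\le2\log_2q$ for integers $q\ge1$.

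In an arbitrary root, replace each factor with $a_p=0$ by $-\sum_{j=1}^{p-1}e^{2\pi ij/p}$, which equals $1$. Expanding gives, up to one common sign, the sum over the slice that fixes $a$ and the nonzero $a_p$. ∎

**Theorem 3.1** (Size of frequency shifts). *We have*

$$
\varphi(F)\le n(0,f/F)\le\varphi(F)+O(\log F).
$$

*Proof.* The lower bound is Theorem 2.1. By Lemma 3.3, write $\zeta^t=\eta[t]\sum_{\beta\in I[t]}\beta$. Apply Lemma 3.2 with $J=\mathcal B_F$, $c_\beta=\beta$, $v_\beta=x$, $C=1$, and no idle times. This computes $\zeta^tx[t]+\eta[t]\zeta^t$ with $\varphi(F)+O(\log F)$ neurons. By Lemma 3.1, $O(1)$ further neurons compute $\eta[t]\zeta^t$, which we subtract. ∎

The $2F$ neurons of [1, Lemma 2.2] are thus asymptotically twice the minimum when $F$ is prime. When $F$ is the product of the first primes, Mertens' theorem shows that they exceed the minimum by a factor of order $\log\log F$.

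**Remark 3.1.** For $0<\epsilon\le1/16$, the least number of neurons that $\epsilon$-approximate the frequency shift lies, up to absolute constants, between

$$
\min\Big\{\varphi(F),\ \frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}\qquad\text{and}\qquad\min\{\varphi(F),\ \log(1/\epsilon)\}.
$$

For the lower bound we may assume $n\ge2$. Then either $2n>\varphi(F)$, or Theorem 2.2 with $N=2n$ gives $\epsilon\ge(2n)^{-8n}$. For the upper bound, use Theorem 3.1, or round $\zeta^t/\epsilon$ to a Gaussian integer and apply Lemma 3.1.

## 4 Optimal Realization of Time-Frequency Shifts

A delay of $\tau$ steps allows the multiplication by $\zeta^t$ to be spread over $\tau+1$ stages.

**Theorem 4.1** (Delays make frequency shifts cheaper). *For all $\tau\ge0$,*

$$
n(\tau,f/F)=O\big((\tau+1)\,\varphi(F)^{1/(\tau+1)}\big).
$$

*Proof.* Put $B=\varphi(F)^{1/(\tau+1)}$. Lemma A.1 provides a divisor $E$ of $F$ with $\varphi(E)\le B$ and $F\varphi(E)/E\le(\tau+1)\varphi(F)$. Let $A=\lceil B/\varphi(E)\rceil$ and $N=\lceil2B\rceil$. Then

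$$
A\varphi(E)\le2B,\qquad AN^\tau\ge\frac{2^\tau\varphi(F)}{\varphi(E)}\ge\frac FE .
$$

We can therefore write $t\bmod(F/E)=a_0+A\sum_{l=1}^\tau a_lN^{l-1}$, with $0\le a_0<A$ and $0\le a_l<N$. This gives

$$
\zeta^t=\omega\zeta^{a_0}\prod_{l=1}^\tau\zeta^{AN^{l-1}a_l},
$$

where $\omega$ is an $E$-th root of unity. Both $\omega$ and the digits depend only on $t$.

At time $t-\tau$, stage $0$ multiplies $x[t-\tau]$ by $\omega\zeta^{a_0}$. This factor is a signed sum over a slice of the family $(\zeta^a\beta)$ with $0\le a<A$ and $\beta\in\mathcal B_E$. The family has at most $2B$ members, which we label by the binary expansion of $a$ followed by the label of $\beta$. At time $t-\tau+l$, stage $l$ multiplies the result of stage $l-1$ by $\zeta^{AN^{l-1}a_l}$, a single member of a family of $N$ numbers.

All intermediate results have modulus at most $1$. Implement each stage by three instances of Lemma 3.2 with $C=1$. Two act on the real and imaginary parts of the incoming signal. The third acts on the zero signal and is used to cancel the offsets. The stage outputs vanish at time $-1$, as required for one-sided inputs.

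All labels have length $O(B)$, since $\log E=O(\varphi(E))$ by Lemma A.1. Each of the $\tau+1$ stages therefore has $O(B)$ neurons. ∎

For $\tau=1$, separate stages cannot reach the constant in Theorem 2.1. If no neuron both reads the input and feeds the output, at most $n^2/4$ path weights are nonzero, so $n\ge2\sqrt{\varphi(F)}$. The next construction lets almost every neuron serve in both stages, at different times. A schedule prevents consecutive samples from interfering.

**Theorem 4.2** (Size of time-frequency shifts with unit delay). *We have $n(1,f/F)\sim\sqrt{\varphi(F)}$.*

*Proof.* By Theorem 2.1, only the upper bound remains. Fix an integer $K\ge6$. We let $F\to\infty$ first and $K\to\infty$ afterwards.

*Step 1: The numbers to be stored.* Lemma A.1 gives a divisor $E\le F^{1/4}$ of $F$ with $F\varphi(E)/E\sim\varphi(F)$. Put

$$
Q=F/E,\qquad R=\lfloor Q/2\rfloor,\qquad L=2\varphi(E).
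$$

Then $R\to\infty$, $(R+1)L\sim\varphi(F)$, and $L=o(\sqrt{\varphi(F)})$.

For $t\in\mathbb Z$, let $s(t)\in\{0,\dots,R\}$ be the distance from $t$ to $Q\mathbb Z$. Then $\zeta^t$ equals $\zeta^{s(t)}\omega$ or its complex conjugate, for some $E$-th root of unity $\omega$. By Lemma 3.3, there are a slice $I[t]\subseteq\mathcal B_E$ and signs $\eta_1[t],\eta_2[t]$ with

$$
\zeta^t=\eta_1[t]\sum_{\beta\in I[t]}\operatorname{Re}(\zeta^{s(t)}\beta)+i\,\eta_2[t]\sum_{\beta\in I[t]}\operatorname{Im}(\zeta^{s(t)}\beta). \tag{4}
$$

We call the $L$ numbers $\operatorname{Re}(\zeta^s\beta)$ and $\operatorname{Im}(\zeta^s\beta)$, $\beta\in\mathcal B_E$, *record $s$*.

*Step 2: Assigning records to pairs of pools.* The neurons are divided into pools. There are $K^3$ ordinary pools, indexed by triples over $\{1,\dots,K\}$, and two spare pools $X_*$ and $Y_*$.

Let $(z_s)$ be a de Bruijn sequence of order six over $\{1,\dots,K\}$ [9]. It has period $K^6$, and every word of length six occurs once per period. Call record $s$ *regular* if $2\le s\le R-2$ and $z_s,\dots,z_{s+5}$ are distinct. In that case set

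$$
X(s)=(z_s,z_{s+1},z_{s+4}),\qquad Y(s)=(z_{s+2},z_{s+3},z_{s+5}).
$$

Otherwise set $X(s)=X_*$ and $Y(s)=Y_*$. Say that a pool $Z$ *feeds* a pool $Z'$ if $(Z,Z')=(X(s),Y(s))$ for some $s$. An ordinary pool never feeds a pool with which it shares a symbol.

Abbreviate $X_t=X(s(t))$ and $Y_t=Y(s(t))$. We claim that for every $t$,

$$
X_{t+1}\ne Y_t,\qquad X_t\text{ does not feed }X_{t+1},\qquad Y_{t-1}\text{ feeds neither }X_{t+1}\text{ nor }Y_t. \tag{5}
$$

The pool $X_*$ is never of the form $Y(s)$, and $Y_*$ is never of the form $X(s)$. The only feeding pair involving a spare pool is $(X_*,Y_*)$. So each assertion in (5) holds if one of its two records is irregular.

Regular records are at least two steps from the turning points of $s(\cdot)$. Two regular records used one time step apart thus differ by $1$, and two used two steps apart differ by $2$. The assertions on feeding now follow from three observations:

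- $X(s)$ and $X(s+1)$ share $z_{s+1}$.
- $Y(s)$ and $Y(s+1)$ share $z_{s+3}$.
- $Y(s)$ shares $z_{s+2}$ with both $X(s+2)$ and $X(s-2)$.

Finally, $Y(s)$ differs from $X(s+1)$ in its first symbol and from $X(s-1)$ in its second. This proves (5).

*Step 3: The weights.* Each ordered pair of ordinary pools receives at most $M=\lceil(R+1)/K^6\rceil$ records. At most $15K^5$ words of length six repeat a symbol, so $(X_*,Y_*)$ receives at most $M_*=15K^5M+4$ records.

Give each ordinary pool $G=\lceil\sqrt{M/L}\rceil$ groups of $L$ neurons, and each spare pool $G_*=\lceil\sqrt{M_*/L}\rceil$ such groups. The neurons of group $\gamma$ are indexed by $(\kappa,\gamma,\beta)$ with $\kappa\in\{1,2\}$ and $\beta\in\mathcal B_E$. The index $\kappa$ splits every pool into two *halves*.

To each record $s$, assign a source neuron $j(s)$ in $X(s)$ and a group $\gamma(s)$ in $Y(s)$. Since $G^2L\ge M$ and $G_*^2L\ge M_*$, different records can be given different pairs. Set the weights from $j(s)$ to the neurons $(1,\gamma(s),\beta)$ and $(2,\gamma(s),\beta)$ of $Y(s)$ equal to

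$$
\tfrac12\operatorname{Re}(\zeta^s\beta)\qquad\text{and}\qquad\tfrac12\operatorname{Im}(\zeta^s\beta),
$$

respectively. All other weights $W_{jl}$ between pool neurons are zero. For each pool neuron $j$, define the available signal

$$
v_j[t]=x[t]+\sum_lW_{jl}\,g_l[t-1],
$$

where $l$ runs over the pool neurons.

*Step 4: The schedule.* Each half of each pool forms the main neurons of one instance of Lemma 3.2. Label $(\kappa,\gamma,\beta)$ by the binary expansion of $\gamma$ followed by the label of $\beta$, using a common length $d=O(\log F)$. Take $c_j=1$ for $\kappa=1$ and $c_j=i$ for $\kappa=2$. Take $C=3$ and $\Lambda=1+3(d+1)n_0$, where $n_0$ is the number of pool neurons.

At time $t$, exactly three halves are active:

- The half of $X_{t+1}$ containing $j(s(t+1))$ selects that neuron alone, with sign $+1$.
- For $\kappa=1,2$, half $\kappa$ of $Y_t$ selects $\{\gamma(s(t))\}\times I[t]$, with sign $\eta_\kappa[t]$.

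These are different halves by (5). Initially, neuron $j(s(0))$ has the value $3$ and all other pool neurons vanish.

We show by induction that for every $t\ge-1$:

(a) All pool neurons have values at most $6(d+1)$, and those outside $X_{t+1}\cup Y_t$ vanish.

(b) Within $X_{t+1}$, only $j(s(t+1))$ is nonzero, and its value is $x[t]+3$.

This holds for $t=-1$. Assume it for $t-1$. Then $|v_j[t]|\le\Lambda$ for all $j$, and (5) gives

$$
v_j[t]=\begin{cases}x[t],&j\in X_{t+1},\\ x[t]+W_{j,\,j(s(t))}\,(x[t-1]+3),&j\in Y_t.\end{cases}\tag{6}
$$

In both cases $|v_j[t]|\le3$. So Lemma 3.2 applies to every half at time $t$, and it yields (a) and (b).

*Step 5: The output and the neuron count.* By (4) and (6), the signals computed by all halves add up to

$$
\tfrac12\zeta^t\,(x[t-1]+3)+\alpha[t]\,x[t]+\alpha'[t].
$$

Here, with $\theta=c_{j(s(t+1))}\in\{1,i\}$,

$$
\alpha[t]=\theta+|I[t]|\,(\eta_1[t]+i\eta_2[t]),\qquad \alpha'[t]=3\theta+3|I[t]|\,(1+i).
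$$

These are prescribed Gaussian integers of modulus $O(E)$. By Lemma 3.1, $O(\log F)$ neurons compute $\frac32\zeta^t+\alpha[t]x[t]+\alpha'[t]$. Subtracting this signal and doubling gives $\zeta^tx[t-1]$.

There are $O(K^3\log F)$ auxiliary neurons. Since $K^6ML\sim\varphi(F)$, the number of pool neurons satisfies

$$
n_0\le K^3\sqrt{ML}+2\sqrt{M_*L}+(K^3+2)L=\Big(1+2\sqrt{15/K}+o(1)\Big)\sqrt{\varphi(F)}.
$$

As $K$ is arbitrary, the theorem follows. ∎

## 5 Realization of General Linear Dynamical Systems

The saving from a single delay extends to all systems of the form (2). Call such a system *strictly causal* if $S(0,\cdot)=0$.

**Theorem 5.1** (Optimal size of universal realizations). *Let $D,F\ge2$.*

1. *Every system (2) can be realized with $F+O(D+\sqrt{DF})$ neurons. For Lebesgue-almost every $S$, each realization has at least $\max\{D,F\}$ neurons and at least $DF$ nonzero weights.*
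2. *Every strictly causal system (2) can be realized with $O(D+\sqrt{DF})$ neurons. For almost every such system, each realization has at least $\max\{D,\frac12\sqrt{DF}\}$ neurons.*

*Proof.* We begin with the upper bound in part 2. A chain of $D$ neurons holding $x[t-\tau]+1$, all with initial value $1$, makes the past inputs available. Put $P=\lceil\sqrt{F/D}\rceil$ and $Q=\lceil\sqrt{DF}\rceil$. Write $t\bmod F=p(t)+Pq(t)$ with $0\le p(t)<P$ and $0\le q(t)<Q$.

By Lemma 3.1, $O(DP)$ neurons compute, at time $t-1$, all the signals $\mathbb 1_{\{p(t)=p\}}x[t-\tau]$ with $0\le p<P$ and $1\le\tau<D$. For each $q$, the signal

$$
\sum_{p=0}^{P-1}\sum_{\tau=1}^{D-1}k[p+Pq,\tau]\,\mathbb 1_{\{p(t)=p\}}\,x[t-\tau] \tag{7}
$$

is then available at time $t$. Gate it by $\mathbb 1_{\{q(t)=q\}}$ and sum over $q$. This realizes the system with $O(D+DP+Q)=O(D+\sqrt{DF})$ neurons. By adding multiples of the signals $\mathbb 1_{\{p(t)=p\}}$ to (7), we can also add any prescribed $F$-periodic sequence to the output, within the same bound.

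For part 1, Lemma 3.2 with singleton slices computes $k[t,0](x[t]+1)$ using $F+O(\log F)$ neurons. The preceding network supplies the strictly causal part and the correction $-k[t,0]$.

For the lower bounds, note that the kernel values over one period are an invertible linear function of $S$. For almost every $S$, the real and imaginary parts of the values not constrained to vanish are therefore algebraically independent over $\mathbb Q$. Theorem 2.1 gives $n\ge D$ in both parts and, with $\tau=0$, gives $n\ge F$ in part 1.

By Lemma 2.1, the kernel values are integer polynomials in the nonzero weights of the RNN. In part 1 they generate a field of transcendence degree $DF$, so there are at least $DF$ such weights. In part 2, their $2(D-1)F$ real and imaginary parts are integer polynomials in the $n^2+3n$ entries of $W$, $u$, $\operatorname{Re}c$, and $\operatorname{Im}c$. Hence $4n^2\ge2(D-1)F\ge DF$. ∎

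In [1], the model (2) is presented as a discretization, adopted for ease of exposition, of a superposition over a continuum of frequencies. For exact realization, this discretization is forced.

**Theorem 5.2** (Realizable systems). *Suppose that $k[t,\tau]=0$ for $\tau\ge D$.*

1. *The system is realizable by an RNN if and only if each $k[\cdot,\tau]$ takes finitely many values.*
2. *Suppose also that $k[t,\tau]=\int e^{2\pi i\nu t}\,d\mu_\tau(\nu)$ for finite complex measures $\mu_\tau$ on $\mathbb R/\mathbb Z$. Then the system is realizable if and only if its kernel agrees, for all large $t$, with that of a system (2).*

*Proof.* Necessity in part 1 follows from Theorem 2.1. For sufficiency, store the past inputs as above. For every $\tau<D$ and every value $a$ of $k[\cdot,\tau]$, use Lemma 3.1 to compute $a\,\mathbb 1_{\{k[t,\tau]=a\}}x[t-\tau]$, and add the results.

In part 2, Lemma B.1 shows that $k[\cdot,\tau]$ takes finitely many values if and only if it is eventually periodic. Take $F$ to be a common period for all $\tau<D$. ∎

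In particular, no ReLU RNN realizes a frequency shift by an irrational frequency.

## 6 Conclusion

The number of neurons needed for a time-frequency shift is controlled by the degree of a cyclotomic field, with an exponent set by the delay. We determined this number asymptotically for delays zero and one, and up to a constant factor for every fixed delay. For general systems, the construction of [1] has the optimal order of nonzero weights, but uses far more neurons than necessary.

For $\tau\ge2$, our bounds differ by a factor of order at most $\tau+1$. We do not know whether $n(\tau,f/F)\sim\varphi(F)^{1/(\tau+1)}$ for every fixed $\tau$. It also remains open whether the term $O(\log F)$ in Theorem 3.1 can be replaced by a constant, and whether the factor $\log\log(1/\epsilon)$ in Remark 3.1 can be removed.

## Appendix A Divisors and the Totient Function

**Lemma A.1.** *For $F\ge2$ and $\tau\ge0$, the following hold.*

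1. *$F\le(1+\log_2F)\,\varphi(F)$.*
2. *Some divisor $E$ of $F$ satisfies $\varphi(E)^{\tau+1}\le\varphi(F)$ and $F\varphi(E)/E\le(\tau+1)\varphi(F)$.*
3. *One can choose divisors $E\le F^{1/4}$ of $F$ such that $F\varphi(E)/E\sim\varphi(F)$.*

*Proof.* Let $p_1<\dots<p_q$ be the primes dividing $F$, and let $E=p_1\cdots p_j$. Since $p_l\ge l+1$,

$$
\frac{F\varphi(E)}{E\,\varphi(F)}=\prod_{l>j}\frac{p_l}{p_l-1}\le\frac{q+1}{j+1}. \tag{8}
$$

Part 1 follows with $j=0$ and $q\le\log_2F$.

For part 2, take $j=\lfloor q/(\tau+1)\rfloor$. Then (8) is at most $\tau+1$, and $\varphi(E)^{\tau+1}\le\prod_{l\le j(\tau+1)}(p_l-1)\le\varphi(F)$.

For part 3, let $E$ be the product of the $p_l$ not exceeding $T=\frac18\log_2F$. The product of all primes up to $T$ is at most $4^T$ [13, Theorem 415], so $E\le F^{1/4}$. For large $F$, at most $\log F/\log T$ primes remain, and each exceeds $T$. The reciprocal of the product in (8) therefore lies between $1-\log F/(T\log T)$ and $1$, so it tends to $1$. ∎

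## Appendix B Finitely Valued Fourier Coefficients

The next result is due to Helson [12]. We include a proof by the prediction argument that goes back to Szegő; compare [14].

**Lemma B.1.** *Let $\mu$ be a finite complex measure on $\mathbb R/\mathbb Z$. If $a_t=\int e^{2\pi i\nu t}\,d\mu(\nu)$ takes finitely many values for $t\ge0$, then it is eventually periodic.*

*Proof.* We may assume that there are at least two values. Let $\Delta$ be the least distance between distinct values, and let $\mu_s$ be the singular part of $\mu$.

By Szegő's theorem [15], monic polynomials attain arbitrarily small $L^2$ norm with respect to any finite positive singular measure on the circle. So there is a monic polynomial $P(z)=\sum_{j=0}^qP_jz^j$ with $\int|P(e^{2\pi i\nu})|\,d|\mu_s|<\Delta/4$. Applying the Riemann–Lebesgue lemma to $\mu-\mu_s$ gives

$$
\Big|\sum_{j=0}^qP_j\,a_{t+j}\Big|<\frac\Delta2\qquad\text{for all large }t.
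$$

If two late blocks of $q$ consecutive values agree, the values following them thus differ by less than $\Delta$, and so are equal. There are only finitely many blocks, so one repeats, and the sequence is periodic from then on. ∎

## References

[1] C. Hutter, R. Gül, and H. Bölcskei, Metric entropy limits on recurrent neural network learning of linear dynamical systems, *Appl. Comput. Harmon. Anal.* 59 (2022) 198–223. arXiv:2105.02556.

[2] C. Hutter, T. Allard, and H. Bölcskei, Metric entropy of causal, discrete-time LTI systems, arXiv:2211.15466, 2022.

[3] Y. Pan, C. Hutter, and H. Bölcskei, Metric-entropy limits on the approximation of nonlinear dynamical systems, arXiv:2407.01250, 2024.

[4] T. Defourneau and M. Petreczky, Realization theory of recurrent neural networks and rational systems, arXiv:1903.05609, 2019.

[5] M. Petreczky, L. Bako, and J. H. van Schuppen, Realization theory of discrete-time linear switched systems, arXiv:1103.1343, 2011.

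[6] N. Krishnan and E. Mossel, Depth lower bounds for ReLU networks with binary inputs, arXiv:2606.18540, 2026.

[7] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* 50 (1995) 132–150.

[8] W. Bosma, Canonical bases for cyclotomic fields, *Appl. Algebra Engrg. Comm. Comput.* 1 (1990) 125–134.

[9] N. G. de Bruijn, A combinatorial problem, *Proc. Kon. Ned. Akad. Wetensch.* 49 (1946) 758–764.

[10] J. A. Weldon et al., A 1.75 GHz highly-integrated narrow-band CMOS transmitter with harmonic-rejection mixers, *IEEE International Solid-State Circuits Conference*, 2001.

[11] J. E. Volder, The CORDIC trigonometric computing technique, *IRE Trans. Electron. Comput.* EC-8 (1959) 330–334.

[12] H. Helson, On a theorem of Szegő, *Proc. Amer. Math. Soc.* 6 (1955) 235–242.

[13] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed., Oxford University Press, 1979.

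[14] A. Borichev, M. Sodin, and B. Weiss, Spectra of stationary processes on $\mathbb Z$, arXiv:1701.03407, 2017.

[15] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, 2nd ed., Chelsea, 1984.
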